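# When a Value-at-Risk constraint forces short selling: a sharp criterion in Heston's model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power-utility maximization under a terminal Value-at-Risk (VaR) constraint in the incomplete Heston market, with risk premium $\lambda v>0$ and Feller's condition. Escobar-Anel, Havrylenko and Zagst represent the constrained strategy as a positive multiple of the unconstrained one. Every such strategy is long in the stock, and we determine exactly when this restriction is harmless. If the correlation $\rho$ lies outside the interval $(-\lambda\sigma/(2\kappa),0)$, a ban on short sales leaves the value of every strictly feasible VaR problem unchanged. If $\rho$ lies inside, then for every horizon and confidence level there are initial capitals at which the constraint can be met only by selling short. In that case, for relative risk aversion above one, long-only strategies may capture an arbitrarily small share of the attainable gain. Finally, for $\rho<-\lambda\sigma/(2\kappa)$ and relative risk aversion above one, an optimal fully insured portfolio leaves the stock for good before maturity with positive probability.

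## 1. Introduction

This paper asks whether an investor facing a VaR limit ever needs to short a stock whose risk premium is always positive. In the Black–Scholes market the answer is no. There, the optimal constrained wealth is an increasing function of the optimal unconstrained wealth (Basak and Shapiro, 2001; Kraft and Steffensen, 2013).

Escobar-Anel, Havrylenko and Zagst (2022), henceforth EHZ, propose an extension of this representation to Heston's model. They roll over increasing, vega-neutral derivatives on the unconstrained wealth. One could try to improve their construction with more strikes, other increasing payoffs or other rules for rolling over. All these variants remain long in the stock, so the long-only value bounds all of them.

We show that this bound is governed by the sign of $\rho(\lambda\sigma+2\kappa\rho)$. If the sign is nonnegative, long-only strategies approximately dominate all strategies in first order. If it is negative, there are feasible VaR problems at every horizon and confidence level for which no such variant is even feasible. We also find the exact exponents of the loss for small capital.

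In closely related literature, Escobar-Anel, Kschonnek and Zagst (2023) solve the power-utility problem in Heston's model with allocation constraints, including a ban on short sales. They have no constraint on wealth, and their optimal allocation is deterministic. We use their truncated Riccati equation for our upper bounds. The untruncated equation appears in Kraft (2005), and its explosion is related to the moment explosions of Andersen and Piterbarg (2007). Kim and Omberg (1996) observed in a Gaussian model that hedging demand can reverse the sign of a position.

For complete markets, Dybvig (1988) improves a strategy by rearranging its payoff against the pricing kernel. In an incomplete market the rearranged payoff need not be attainable. We therefore rearrange the strategy, one trading interval at a time. This combines two-point rearrangement (see Brock and Solynin, 2000) with coupling at a first meeting time, as used in finance by Hobson (1998). Digital claims and concavification are standard tools for reaching a goal; see Browne (1999), Föllmer and Leukert (1999) and Leung, Song and Yang (2013). We know of no earlier criterion for the redundancy of short sales under a wealth constraint in Heston's model.

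Section 2 states the problem and the criterion. Section 3 quantifies the loss and treats portfolio insurance. Section 4 gives numerical values, and Section 5 concludes. Appendix A concerns the unconstrained problem, Appendix B constructs the claims that we need, and Appendix C proves the main results.

## 2. Constrained problem and the criterion for short selling

Let $W_1,W_2$ be independent Brownian motions under $\mathbb P$, with their augmented filtration. Fix $\rho\in(-1,1)$, and put $\bar\rho=\sqrt{1-\rho^2}$ and $W=\rho W_1+\bar\rho W_2$. The discounted stock and its variance follow

$$dS=S(\lambda v\,dt+\sqrt v\,dW_1),\qquad dv=\kappa(\theta-v)\,dt+\sigma\sqrt v\,dW,$$

where $\lambda,\kappa,\theta,\sigma,v_0>0$ and $2\kappa\theta>\sigma^2$. These assumptions hold throughout. All amounts are discounted, so a nominal floor must be multiplied by $e^{-rT}$. We write

$$\Delta=\lambda\sigma+2\kappa\rho,\qquad A_t=\int_0^t v_s\,ds,\qquad B_t=W_1(t)+\lambda\int_0^t\sqrt{v_s}\,ds.$$

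Let $\mathcal X(x)$ be the set of wealth processes $X=x+\int\xi\,dB\ge0$ with $\xi$ progressive and $\int_0^T\xi^2dt<\infty$ a.s. If $\pi$ is the proportion of wealth in the stock, then $\xi=\pi X\sqrt v$. The *long-only* processes, those with $\xi\ge0$, form $\mathcal X^+(x)$.

For bounded deterministic $\nu$, define $\mathbb Q^\nu$ by the density process

$$Z^\nu=\mathcal E\Big(-\lambda\int\sqrt v\,dW_1-\int\nu\sqrt v\,dW_2\Big).$$

This is a martingale: $\sup_{t\le T}\mathbb E e^{cv_t}<\infty$ for small $c>0$, so Jensen's inequality gives Novikov's condition on short intervals. Under $\mathbb Q^\nu$, $B$ is a Brownian motion, and $v$ has drift $\kappa\theta-(\kappa+\sigma\rho\lambda+\sigma\bar\rho\nu)v$. Wealth processes are $\mathbb Q^\nu$-supermartingales and are therefore absorbed at zero.

Let $U(x)=x^\gamma/\gamma$ with $\gamma<1$, $\gamma\ne0$. For $K>0$ and $\varepsilon\in[0,1)$, set

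$$V(x,\varepsilon)=\sup\{\mathbb E\,U(X_T):X\in\mathcal X(x),\ \mathbb P(X_T<K)\le\varepsilon\},$$

$$p(x)=\sup\{\mathbb P(X_T\ge K):X\in\mathcal X(x)\},$$

with $\sup\emptyset=-\infty$. Define $V^+$ and $p^+$ in the same way using $\mathcal X^+(x)$. For $\varepsilon>0$, we call $(x,\varepsilon)$ *strictly feasible* if $p(x')>1-\varepsilon$ for some $x'<x$. For $\varepsilon=0$, the case of portfolio insurance, this means $x>K$.

To recall the unconstrained solution, put

$$q(b)=\tfrac12\sigma^2b^2-\kappa b,\qquad f_g(b)=\frac{g}{2(1-g)}(\lambda+\sigma\rho b)^2+q(b).\tag{2.1}$$

EHZ assume the condition of Kraft (2005), which reads

$$\frac{\gamma}{1-\gamma}\,\lambda\sigma\Delta<\kappa^2.\tag{2.2}$$

The unconstrained optimal strategy is then $\pi_u(t)=(\lambda+\sigma\rho\, b(T-t))/(1-\gamma)$, where $b'=f_\gamma(b)$ and $b(0)=0$. The constrained strategy of EHZ is

$$\pi_c(t)=\pi_u(t)\,\frac{y\,D_y(t,y,v)}{D(t,y,v)}.\tag{2.3}$$

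Here $D$ is the price of a nondecreasing payoff on the unconstrained wealth $y$, and $D_y>0$ before maturity. By Proposition A.1, $\pi_u>0$. Thus (2.3) is long-only, however the payoff and $y$ are updated. The theorems below do not require (2.2).

**Theorem 2.1 (Criterion for short selling).** *Let $T,K>0$.*

*(i) Suppose $\rho\Delta\ge0$. For every $X\in\mathcal X(x)$ and $\eta>0$ there are $X^n\in\mathcal X^+(x+\eta)$ such that*

$$\liminf_n\mathbb E\,\varphi(X^n_T)\ge\mathbb E\,\varphi(X_T)\quad\text{for all nondecreasing }\varphi:[0,\infty)\to\mathbb R.\tag{2.4}$$

*Moreover, $V^+(x,\varepsilon)=V(x,\varepsilon)$ for every $\gamma$ and every strictly feasible $(x,\varepsilon)$.*

*(ii) Suppose $\rho\Delta<0$, that is, $-\lambda\sigma/(2\kappa)<\rho<0$. For every $\varepsilon\in(0,1)$ there is a nonempty open interval of capitals $x$ such that $(x,\varepsilon)$ is strictly feasible and $V(x,\varepsilon)>-\infty$, but no long-only strategy meets the VaR constraint.*

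*(iii) Suppose $\rho\Delta<0$ and $\gamma<0$. For every $x>K$ and all sufficiently small $\varepsilon\ge0$,*

$$V^+(x,\varepsilon)<V(x,0)\le V(x,\varepsilon).$$

*Proof.* See Appendix C.

**Remarks to Theorem 2.1**

1. The criterion does not involve $T,K,\varepsilon,\gamma,\theta$ or $v_0$. If $\lambda\sigma\ge2\kappa$, every negative correlation falls under (ii).
2. In the situations of (ii) and (iii), no strategy of the form (2.3) solves the constrained problem, and no sequence of such strategies approaches its value.
3. Part (i) says that the sign of (2.3) costs nothing for the other parameters. It does not say that the particular derivative chosen by EHZ is optimal.
4. When $v$ is stationary, the autocovariance density of returns at lag $s>0$ is
$$\lambda e^{-\kappa s}\Big(\frac{\lambda\sigma^2\theta}{2\kappa}+\sigma\rho\theta\Big)=\frac{\lambda\sigma\theta}{2\kappa}\,\Delta\, e^{-\kappa s}.$$
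So short sales matter exactly when a leverage effect coexists with positively autocorrelated returns.

## 3. Detailed behavior for small capital and near the floor

Let $f_g^+$ be given by (2.1) with $\lambda+\sigma\rho b$ replaced by its positive part. For $g\in(0,1)$, define

$$\Theta(g)=\int_0^\infty\frac{db}{f_g(b)},\qquad \Theta^+(g)=\int_0^\infty\frac{db}{f^+_g(b)},$$

with value $\infty$ if the denominator has a zero.

If $\Delta>0$, then for each $h>0$ the equation $\Theta(g)=h$ has a unique solution $\alpha(h)\in(0,1)$; see Lemma A.2. If also $\rho<0$, put

$$T_0=\frac1\kappa\log\frac{\lambda\sigma}{\Delta}.$$

Let $\alpha^+(h)=1$ for $h\le T_0$, and let $\alpha^+(h)$ be the unique solution of $\Theta^+(g)=h$ for $h>T_0$.

**Theorem 3.1 (Exact exponents).** *Suppose $\rho\Delta<0$, and write $\alpha=\alpha(T)$ and $\alpha^+=\alpha^+(T)$. Then $0<\alpha<\alpha^+\le1$, and as $c\downarrow0$,*

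$$p(c)=c^{\alpha+o(1)},\qquad p^+(c)=c^{\alpha^++o(1)}.$$

*If $\gamma<0$, then also*

$$V(K+c,0)-U(K)=c^{\alpha+o(1)},\qquad V^+(K+c,0)-U(K)=c^{\alpha^++o(1)}.$$

*Proof.* See Appendix C.

The exponent $\alpha$ is attained by the explicit digital claim of Lemma B.2. Its hedge is short until a deterministic date and long afterwards.

**Corollary 3.2 (No guaranteed share of the gain).** *If $\rho\Delta<0$ and $\gamma<0$, then for every horizon*

$$\inf_{x>K,\ 0<\varepsilon<1}\ \frac{V^+(x,\varepsilon)-U(x)}{V(x,\varepsilon)-U(x)}=0.$$

*Proof.* See Appendix C.

Formula (2.3) also prescribes a strictly positive position at all times before maturity. For portfolio insurance, this fails when $\Delta<0$.

**Theorem 3.3 (Early exit from the stock).** *Let $\gamma<0$ and $x>K$. Then $V(x,0)$ is attained, and every optimal $X$ has the following properties.*

*(i) If $\Delta>0$, then a.s. $X_t>K$ for all $t<T$.*

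*(ii) If $\Delta<0$, then for every $t\in(0,T)$,*

$$\mathbb P(X_s=K\text{ for all }s\in[t,T])>0.$$

*Proof.* See Appendix C.

**Remark to Theorem 3.3.** Let $\rho<0$, $\Delta\neq0$, $\gamma<0$ and $x>K$. Then an optimal insured portfolio does something that (2.3) excludes. With positive probability, it sells short if $\Delta>0$ and abandons the stock before maturity if $\Delta<0$.

## 4. Numerical illustration

The first row below is the base case of EHZ. The second is their turbulent market, with $\lambda=1$. The third has a larger premium and slower mean reversion, and it satisfies Feller's condition with $\theta=0.1$.

| $\lambda$ | $\kappa$ | $\sigma$ | $\rho$ | $\Delta$ | Correlations under Theorem 2.1(ii) |
|---|---|---|---|---|---|
| 1 | 3.6129 | 0.3 | −0.4 | −2.59 | $(-0.042,0)$ |
| 1 | 0.8171 | 0.2928 | −0.7571 | −0.94 | $(-0.179,0)$ |
| 4 | 0.5 | 0.3 | −0.7 | 0.50 | $(-1,0)$ |

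In the first two markets short sales are redundant, and Theorem 3.3(ii) applies. For the third, elementary integration gives

$$\Theta(g)=\frac2\omega\Big(\frac\pi2+\arctan\frac{\kappa-k\lambda\sigma\rho}{\omega}\Big),\qquad k=\frac g{1-g},\quad \omega=\sqrt{k\lambda\sigma\Delta-\kappa^2}>0.$$

At $T=1.75<T_0=2\log2.4$, this yields $\alpha\approx0.95$ and $\alpha^+=1$. The exponents are close, so the ratio in Corollary 3.2 may decay slowly.

## 5. Conclusion

Short sales are redundant for all strictly feasible VaR problems in Heston's model exactly when $\rho(\lambda\sigma+2\kappa\rho)\ge0$. For the other parameters, no choice of increasing derivatives on the unconstrained portfolio yields a general solution. We have not estimated the length of the interval in Theorem 2.1(ii), and Theorem 3.3 leaves the case $\Delta=0$ open.

## Appendix A. Results on the unconstrained problem

**Proposition A.1.** *Under (2.2), $\pi_u>0$ on $[0,T]$.*

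*Proof.* The equation for $b$ is autonomous, so $f_\gamma(b(\tau))$ keeps the strict sign of $\gamma$. If $\lambda+\sigma\rho b(\tau)=0$, this quantity equals $q(b(\tau))$.

For $\gamma<0$ we have $b\le0$, so $q(b)\ge0$, a contradiction. For $\gamma>0$, condition (2.2) says that $f_\gamma$ has real roots. They lie in $\{q\le0\}=[0,2\kappa/\sigma^2]$. Hence $b$ stays in this interval and $q(b)\le0$, again a contradiction. Since $\pi_u(T)>0$, the claim follows. ∎

**Lemma A.2.** *Let $\Delta>0$ and $h\in(0,T]$, and put $t=T-h$. Then $\alpha(h)$ is well defined. For $0<g<\alpha(h)$ there is a constant $L$ such that every wealth process $C$ satisfies*

$$\mathbb E[C_T^g\mid\mathcal F_t]\le C_t^g\,e^{L(1+v_t)}.\tag{A.1}$$

*If also $\rho<0$, then $\alpha^+(h)$ is well defined and exceeds $\alpha(h)$, and (A.1) holds for long-only $C$ whenever $0<g<\alpha^+(h)$.*

*Proof.* Both $f_g$ and $f_g^+$ are positive for $b>2\kappa/\sigma^2$. On $[0,2\kappa/\sigma^2]$ they coincide, because there $\lambda+\sigma\rho b\ge\min(\lambda,\Delta/\sigma)>0$. So there is $g_0\in(0,1)$ such that both are positive on $[0,\infty)$ exactly when $g>g_0$.

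On $(g_0,1)$, the functions $\Theta$ and $\Theta^+$ are finite, continuous and strictly decreasing. They tend to infinity as $g\downarrow g_0$, since the limiting denominators have a double zero. As $g\uparrow1$, dominated convergence gives $\Theta(g)\to0$. If $\rho<0$, then $\Theta^+>\Theta$ on $(g_0,1)$, and

$$\Theta^+(g)\to\int_{\lambda/(\sigma|\rho|)}^\infty\frac{db}{q(b)}=T_0.$$

This proves the assertions about the exponents.

For $g<\alpha(h)$, the solution of $b'=f_g(b)$, $b(0)=0$, exists on $[0,h]$. For positive $C$, the process

$$C_s^g\exp\Big(\kappa\theta\int_0^{T-s}b(\tau)\,d\tau+b(T-s)v_s\Big),\qquad s\in[t,T],$$

has relative drift

$$v\big[g\pi(\lambda+\sigma\rho b)-\tfrac12g(1-g)\pi^2+q(b)-b'\big]\le0.$$

It is therefore a supermartingale, which gives (A.1). For general $C$, apply this to $C+\eta$ and let $\eta\downarrow0$. Maximizing the bracket over $\pi\ge0$ only replaces $f_g$ by $f_g^+$. ∎

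## Appendix B. Digital claims

We use the equation for $R=\sqrt v>0$:

$$dR=\Big(\frac aR-\frac\kappa2R\Big)dt+\frac\sigma2\,dW,\qquad a=\frac{4\kappa\theta-\sigma^2}{8}>0.\tag{B.1}$$

Let $\Phi$ be the standard normal distribution function.

**Lemma B.1.** *Let $\psi\in L^2[t,t']$ be deterministic and nonzero, and let $z\in[0,1]$ be $\mathcal F_t$-measurable. The indicator of*

$$\Big\{\int_t^{t'}\psi\,dB\ge-\|\psi\|\,\Phi^{-1}(z)\Big\}$$

*can be replicated from capital $z$ at time $t$, with wealth in $[0,1]$ and a position having the sign of $\psi$. For $\psi=1$, this event has conditional $\mathbb P$-probability at least $z$.*

We call this claim the *$\psi$-digital of price $z$*.

*Proof.* The conditional $\mathbb Q^0$-probability of the event at time $s$ is

$$\Phi\left(\frac{\int_t^s\psi\,dB+\|\psi\|\Phi^{-1}(z)}{\|\psi1_{[s,t']}\|}\right)$$

until the denominator vanishes, and is constant afterwards. By Itô's formula, this bounded martingale is an integral against $B$ whose integrand has the sign of $\psi$. The last assertion follows from $B_{t'}-B_t\ge W_1(t')-W_1(t)$. ∎

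**Lemma B.2.** *Let $\Delta>0$, $h\in(0,T]$ and $g=\alpha(h)$. There is a deterministic $\psi$ on $[T-h,T]$ with the following property. For every $g'>g$ and $\bar v>0$ there is $z_0>0$ such that the $\psi$-digital of price $z\le z_0$ pays with conditional probability at least $z^{g'}$ on $\{v_{T-h}\le\bar v\}$. If $\rho<0$, the same holds for $g=\alpha^+(h)$ with some $\psi\ge0$.*

*Proof.* If $g=1$, take $\psi=1$. Otherwise, by the Markov property, we may work on $[0,h]$ with $0<v_0\le\bar v$.

In the first case let $f=f_g$ and $m(b)=\lambda+\sigma\rho b$. In the second let $f=f_g^+$ and $m(b)=(\lambda+\sigma\rho b)^+$. Define $\beta(t)$ by

$$\int_{\beta(t)}^\infty\frac{db}{f(b)}=t.$$

Then $\beta'=-f(\beta)$, $\beta(0+)=\infty$ and $\beta(h)=0$. Put

$$\phi=f(\beta)^{-1/2},\qquad\psi=\frac{m(\beta)\phi}{1-g},\qquad k_1=g\psi+\sigma\rho\beta\phi,\qquad k_2=\sigma\bar\rho\beta\phi.$$

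Since $f$ grows quadratically, these functions are bounded and $\phi(0+)=0$. Using $f'(b)=\frac g{1-g}\sigma\rho\,m(b)-\kappa+\sigma^2b$, we obtain

$$\phi'=\tfrac12f'(\beta)\phi=-\tfrac\kappa2\phi+\tfrac\sigma2(\rho k_1+\bar\rho k_2),\qquad\psi\,(k_1+\lambda\phi)=\psi^2,\tag{B.2}$$

$$k_1^2+k_2^2-g\psi^2=2\,\frac{\beta f'(\beta)-f(\beta)}{f(\beta)}=2\Big(\frac{\beta}{f(\beta)}\Big)'.$$

The ratio $\beta/f(\beta)$ vanishes at both endpoints. Hence $\|k_1\|^2+\|k_2\|^2=g\|\psi\|^2$.

For $N>0$, let $\mathbb P^N$ be the Girsanov measure under which $\widetilde W_i=W_i-N\int k_i\,dt$, $i=1,2$, are Brownian motions. By (B.1) and (B.2), $R=N\phi+O+I$, where

$$O_t=e^{-\kappa t/2}R_0+\frac\sigma2\int_0^te^{-\kappa(t-s)/2}\,d(\rho\widetilde W_1+\bar\rho\widetilde W_2),\qquad I_t=\int_0^te^{-\kappa(t-s)/2}\frac a{R_s}\,ds.$$

Whenever $I>1+\max|O|$, we have $R>1$ and so $I'\le a$. Thus $0\le I\le1+\max|O|+ah$. It follows that $\max|R-N\phi|$ is bounded in $\mathbb P^N$-probability, uniformly in $N$ and $v_0\le\bar v$. By (B.2), so is

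$$\int\psi\,dB-N\|\psi\|^2=\int\psi\,d\widetilde W_1+\lambda\int\psi\,(R-N\phi)\,dt.$$

So there is $L$, independent of $N$ and $v_0$, such that with $\mathbb P^N$-probability at least $1/2$,

$$\int\psi\,dB\ge N\|\psi\|^2-L\quad\text{and}\quad\sum_i\int k_i\,d\widetilde W_i\le L.$$

On this event $\log(d\mathbb P^N/d\mathbb P)\le NL+\frac12gN^2\|\psi\|^2$. Therefore

$$\mathbb P\Big(\int\psi\,dB\ge N\|\psi\|^2-L\Big)\ge\tfrac12\exp\big(-NL-\tfrac12gN^2\|\psi\|^2\big).$$

Choose $N$ with $N\|\psi\|^2-L=-\|\psi\|\Phi^{-1}(z)$. As $z\downarrow0$, we have $\frac12N^2\|\psi\|^2\sim\log(1/z)$. The lower bound is then $z^{g+o(1)}$. ∎

**Lemma B.3.** *If $\rho<0$, then for every sufficiently small $s>0$,*

$$\mathbb P(B_s<-N)=o\big(\Phi(-N/\sqrt s)\big)\qquad(N\to\infty).$$

*Proof.* By (B.1), $R_t\ge\frac\sigma2\int_0^te^{-\kappa(t-r)/2}dW_r$. Hence

$$B_s\ge W_1(s)+\frac{\lambda\sigma}\kappa\int_0^s\big(1-e^{-\kappa(s-r)/2}\big)\,dW_r.$$

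The right-hand side is centered Gaussian. Its variance is $s+\frac12\rho\lambda\sigma s^2+O(s^3)$, which is less than $s$ for small $s$. ∎

## Appendix C. Proofs of main results

### Proof of Theorem 2.1(i)

We first choose a martingale measure whose density is monotone in the traded noise. We then remove short positions by reflection, pass to general strategies, and restore the VaR constraint.

**Step 1. The reference measure.** Take $\nu=\lambda\bar\rho/\rho$ if $\rho\ne0$, and $\nu=0$ otherwise. Write

$$\mathbb Q=\mathbb Q^\nu,\qquad Z=Z^\nu,\qquad \Gamma=1/Z_T,\qquad B^\perp=W_2+\nu\int\sqrt v\,dt.$$

Then $(B,B^\perp)$ is a $\mathbb Q$-Brownian motion. With $\hat\kappa=\kappa+\sigma\rho\lambda+\sigma\bar\rho\nu$,

$$dR=\Big(\frac aR-\frac{\hat\kappa}2R\Big)dt+\frac\sigma2\,d(\rho B+\bar\rho B^\perp).\tag{C.1}$$

The variance is a strong solution of its equation under $\mathbb Q$. So $(B,B^\perp)$ generates the filtration, and we may work on its canonical space.

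For $\rho\ne0$ we have $Z=\mathcal E(-\frac\lambda\rho\int\sqrt v\,dW)$. The usual substitution $\sigma\int_0^t\sqrt v\,dW=v_t-v_0-\kappa\theta t+\kappa A_t$ (see, e.g., Haba and Jacquier, 2013) gives

$$-\log Z_t=\frac\lambda{\sigma\rho}\Big(v_t-v_0-\kappa\theta t+\frac\Delta{2\rho}A_t\Big).\tag{C.2}$$

For $\rho=0$, we have $\log\Gamma=\lambda\int_0^T\sqrt v\,dB-\frac12\lambda^2A_T$.

**Step 2. Reflection of one increment.** Fix $s<t$, and put $G=B_t-B_s$ and $\ell(r)=\min\{1,(r-s)^+/(t-s)\}$. Define

$$\iota(B,B^\perp)=(B-2G\ell,\,B^\perp).$$

This map changes the sign of $G$ and fixes $(B-G\ell,B^\perp)$, which is independent of $G$. So $\iota$ is a $\mathbb Q$-preserving involution. It fixes the path up to $s$ and the increments after $t$, and it preserves $\mathcal F_r$ for $r\ge t$. We claim that

$$G\,(\Gamma-\Gamma\circ\iota)\ge0\quad\text{a.s.}\tag{C.3}$$

Equation (C.1) holds path by path. Adding a continuous nondecreasing function to its driving path can only raise the solution. Indeed, on an interval where the order is reversed, the term $a/R$ and the added function both reduce the difference, so Gronwall's inequality forces it to vanish.

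On $\{G>0\}$, the function $B-B\circ\iota=2G\ell$ is nondecreasing. Hence $\rho\,(v-v\circ\iota)\ge0$ on $[0,T]$. If $\rho\neq0$, then (C.2) and $\rho\Delta\ge0$ give $\Gamma\ge\Gamma\circ\iota$. If $\rho=0$, then $v\circ\iota=v$, and Riemann sums give

$$\log\Gamma-\log\Gamma\circ\iota=2\lambda G\int\sqrt v\,d\ell\ge0.$$

The case $G<0$ follows by applying $\iota$. This proves (C.3).

**Step 3. Removal of one short position.** Let $M=x+\int\xi\,dB$ with $\mathbb E^{\mathbb Q}\int\xi^2dt<\infty$, where $M$ may take negative values. Suppose that $\xi$ equals an $\mathcal F_s$-measurable variable $\zeta$ on $(s,t]$, and that $\xi\ge0$ on $(t,T]$. For $r\ge t$,

$$M'_r:=M_r\circ\iota=M_s-\zeta G+\int_t^r(\xi\circ\iota)\,dB.$$

This is clear for elementary integrands and follows in general from Itô's isometry. Let $\tau$ be the first time in $[t,T]$ at which $M=M'$, with $\tau=\infty$ if there is none.

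Define $\widetilde\xi=\xi$, except that on $\{\zeta<0\}$ we put

$$\widetilde\xi=-\zeta\ \text{ on }(s,t],\qquad\widetilde\xi=\xi\circ\iota\ \text{ on }(t,\tau\wedge T].$$

Then $\widetilde\xi$ is progressive, square-integrable, unchanged on $[0,s]$ and nonnegative on $(s,T]$. The process $\widetilde M=x+\int\widetilde\xi\,dB$ ends at $M_T'$ on $F=\{\zeta<0,\tau=\infty\}$, and at $M_T$ elsewhere.

The event $F$ is $\iota$-invariant, so $\widetilde M_T$ and $M_T$ have the same $\mathbb Q$-law. On $F$, the difference $M'-M$ starts at $-2\zeta G$ and never vanishes. Thus $M_T'-M_T$ has the sign of $G$. For bounded nondecreasing $\varphi$, symmetrization and (C.3) give

$$\mathbb E\big[\varphi(\widetilde M_T)-\varphi(M_T)\big]=\tfrac12\,\mathbb E^{\mathbb Q}\Big[1_F\,(\Gamma-\Gamma\circ\iota)\big(\varphi(M'_T)-\varphi(M_T)\big)\Big]\ge0.$$

Now let $\xi$ be elementary on a deterministic grid. Apply this operation to each interval, from the last to the first. The resulting integrand is nonnegative. The terminal value keeps its $\mathbb Q$-law and improves in first order under $\mathbb P$.

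**Step 4. General strategies.** Let $X\in\mathcal X(x)$, and let $\tau_n$ be its hitting time of $n>x$. The stopped process is a bounded $\mathbb Q$-martingale. Choose $M^n$ with $M^n_0=x$, an elementary integrand, and

$$\mathbb E^{\mathbb Q}|M^n_T-X_{\tau_n\wedge T}|^2\le1/n.$$

Let $\widetilde M^n$ be the result of Step 3. Since $\mathbb E^{\mathbb Q}(\widetilde M_T^n)^-=\mathbb E^{\mathbb Q}(M_T^n)^-\to0$, Doob's inequality gives $\mathbb Q(\min\widetilde M^n\le-\eta)\to0$. The same then holds under $\mathbb P$.

Let $X^n\in\mathcal X^+(x+\eta)$ be $\eta+\widetilde M^n$ stopped at zero. Take a bounded nondecreasing $\varphi$, extended by $\varphi(0)$ to the negative axis. Then

$$\liminf_n\mathbb E\varphi(X_T^n)\ge\liminf_n\mathbb E\varphi(\eta+M^n_T)\ge\mathbb E\varphi(X_T),$$

because $\mathbb P(\eta+M_T^n\ge X_T)\to1$. Truncation and monotone convergence give (2.4).

**Step 5. The VaR constraint.** Let $X\in\mathcal X(x)$ be feasible with $\mathbb EU(X_T)>-\infty$, and fix $z\in(0,1)$.

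If $\varepsilon=0$, then $X\ge K$ by the supermartingale property. Apply (2.4) to $(1-z)(X-K)$, with $\eta=z(x-K)$ and $\varphi=U(K+\cdot)$. Letting $z\downarrow0$ gives $V^+(x,0)\ge\mathbb EU(X_T)$.

If $\varepsilon>0$, strict feasibility provides $X^0\in\mathcal X(x^0)$ with $x^0<x$ and $\mathbb P(X_T^0<K)<\varepsilon$. By adding a little cash, we may assume that $X^0$ is bounded away from zero.

Put $\eta=z(x-x^0)/3$. From capital $x-2\eta$, hold $\eta+(1-z)X+zX^0$ until a time $t<T$. Then hold $\eta+X_t$ in cash and $X_t^0-X_t$ units of the $1$-digital of price $z$ on $[t,T]$. This wealth $\widehat X$ stays at or above $\eta$, and

$$\widehat X_T=\eta+X_t^01_{F_t}+X_t1_{F_t^c},$$

where $F_t$ is the event that the digital pays.

As $t\uparrow T$, we have $(T-t)^{-1/2}\int_t^T\sqrt v\,ds\to0$, so $\mathbb P(F_t\mid\mathcal F_t)\to z$ in $L^1$. Path continuity and Fatou's lemma yield

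$$\limsup_{t\uparrow T}\mathbb P(\widehat X_T<K)\le z\,\mathbb P(X_T^0<K)+(1-z)\varepsilon<\varepsilon,$$

$$\liminf_{t\uparrow T}\mathbb EU(\widehat X_T)\ge z\,\mathbb EU(X_T^0)+(1-z)\,\mathbb EU(X_T).$$

For $t$ close to $T$, apply (2.4) to $\widehat X$ with $\varphi=1_{[K,\infty)}$ and with $\varphi=U(\eta+\cdot)$. The processes $X^n+\eta\in\mathcal X^+(x)$ are feasible for large $n$, so $V^+(x,\varepsilon)\ge\mathbb EU(\widehat X_T)$. Let $t\uparrow T$ and then $z\downarrow0$. ∎

### A common formulation

Let $u:[0,\infty)\to[0,\infty)$ be bounded, concave, nondecreasing and Lipschitz, with $u(0)=0$ and $\bar u:=\sup u>0$. Put

$$J(c)=\sup_{C\in\mathcal X(c)}\mathbb E\,u(C_T),\qquad J^+(c)=\sup_{C\in\mathcal X^+(c)}\mathbb E\,u(C_T).$$

Both functions are concave and nondecreasing, hence continuous on $(0,\infty)$. We need two examples.

**(a)** For $u(c)=\min(c/K,1)$, we have $J=p$ and $J^+=p^+$. Clearly $J\ge p$. Conversely, follow $C$ until time $t$, and then buy $K$ units of the $1$-digital of price $u(C_t)$. This reaches $K$ with probability at least $\mathbb Eu(C_t)$ and preserves the long-only property. Let $t\uparrow T$.

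**(b)** For $\gamma<0$ and $u(c)=U(K+c)-U(K)$, we have $J(c)=V(K+c,0)-U(K)$, and likewise for $J^+$. This holds because $X_T\ge K$ implies $X\ge K$.

### Proof of Theorem 3.1

The order of the exponents is in Lemma A.2. For every $g\in(0,1)$, $u(c)$ is at most a constant times $c^g$. So (A.1) gives the upper bounds on $J$ and $J^+$. Buying the digital of Lemma B.2 at price $c$ gives the lower bounds, since $u(1)>0$. Apply this to examples (a) and (b). ∎

The next result carries the separation from small capital to all relevant capitals.

**Proposition C.1.** *If $\rho\Delta<0$, $c>0$ and $J(c)<\bar u$, then $J^+(c)<J(c)$.*

*Proof.* Suppose that $C^n\in\mathcal X^+(c)$ and $\mathbb Eu(C_T^n)\to J(c)$. We show that $C^n$ must initially stay away from zero, and then use this reserve to obtain a contradiction.

**Step 1. Low wealth with low variance is unlikely.** Put $t=T/2$, and choose $\alpha(t)<g_1<g_2<\alpha^+(t)$. By Lemmas A.2 and B.2, there is $\delta\in(0,\min(c,1/2))$ such that, on $\{v_t\le1\}$ and for $z\le2\delta$:

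- a long-only continuation from wealth at most $z$ has conditional expected utility at most $\mathrm{const}\cdot z^{g_2}\le z^{g_1}$;
- a suitable digital of price $z$ has conditional expected utility at least $2z^{g_1}$.

Let $F_n=\{C_t^n\le\delta,\ v_t\le1\}$ and $0<\eta<\delta$. Hold $C^n+\eta$, and on $F_n$ put all wealth into that digital at time $t$. This shows

$$J(c+\eta)\ge\mathbb Eu(C_T^n)+\eta^{g_1}\mathbb P(F_n).$$

Concavity gives $J(c+\eta)-J(c)\le\eta\bar u/c$. Hence $\limsup_n\mathbb P(F_n)\le\eta^{1-g_1}\bar u/c$. Since $g_1<1$ and $\eta$ is arbitrary, $\mathbb P(F_n)\to0$.

**Step 2. Low wealth at earlier times is unlikely.** We use an extreme volatility premium, as in the super-replication arguments of Cvitanić, Pham and Touzi (1999). Let $\tau_n$ be the first time at which $C^n=\delta/2$, and take $\nu=N1_{(t/2,T]}$.

On $\{\tau_n\le t/2\}$, the supermartingale property gives $\mathbb Q^\nu(C_t^n\le\delta\mid\mathcal F_{\tau_n})\ge1/2$. Since $\mathbb Q^\nu=\mathbb Q^0$ on $\mathcal F_{t/2}$,

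$$\tfrac12\,\mathbb Q^0(\tau_n\le t/2)\le\mathbb Q^\nu(F_n)+\mathbb E^{\mathbb Q^\nu}v_t.$$

For fixed $N$, the first term on the right vanishes as $n\to\infty$. For large $N$, the second is at most

$$e^{-kt/2}\,\mathbb E^{\mathbb Q^0}v_{t/2}+\kappa\theta/k,\qquad k=\kappa+\sigma\rho\lambda+\sigma\bar\rho N,$$

which vanishes as $N\to\infty$. Thus $\mathbb P(\tau_n\le t/2)\to0$.

**Step 3. Selling a digital against the reserve.** Choose $s\le t/2$ as in Lemma B.3. Let $H\in[0,1]$ replicate $1_{\{B_s<-N\}}$, so that $H_0=\Phi(-N/\sqrt s)$.

Hold the nonnegative wealth $C^n-\delta H/2$ until $\tau_n\wedge s$. If $\tau_n>s$ and $H_s=0$, continue with $C^n$. Otherwise stop trading. This gives

$$J(c-\delta H_0/2)\ge\mathbb Eu(C_T^n)-\bar u\,\mathbb P(\tau_n\le s)-\bar u\,\mathbb P(B_s<-N).$$

Let $n\to\infty$. By Lemma B.3, $J(c)-J(c-\delta H_0/2)=o(H_0)$ as $N\to\infty$. So the left derivative of $J$ at $c$ is zero, and $J$ is constant on $[c,\infty)$. This contradicts $J(c)<\bar u$, because $J\ge u$. ∎

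### Proof of Theorem 2.1(ii) and (iii)

**(ii)** Use example (a). The function $p$ is concave and continuous, with $p(0+)=0$ and $p(K)=1$. Choose $x_\varepsilon$ with $p(x_\varepsilon)=1-\varepsilon$. Then $p(x)>1-\varepsilon$ for all $x>x_\varepsilon$. These capitals are strictly feasible, and keeping some cash shows $V(x,\varepsilon)>-\infty$.

By Proposition C.1, $p^+(x_\varepsilon)<1-\varepsilon$. By continuity, this persists on an interval to the right of $x_\varepsilon$.

**(iii)** Use example (b) with $c=x-K$. Every $C\in\mathcal X(c)$ satisfies $\mathbb Q^0(C_T\le2c)\ge1/2$. So $\mathbb P(C_T\le2c)$ is bounded away from zero, and $J(c)<\bar u$. Proposition C.1 gives $V^+(x,0)<V(x,0)$. It remains to prove

$$\lim_{\varepsilon\downarrow0}V^+(x,\varepsilon)=V^+(x,0).\tag{C.4}$$

Let $X\in\mathcal X^+(x)$ satisfy $\mathbb P(X_T<K)\le\varepsilon$. Fix $\eta\in(0,K)$, and let $\tau$ be the hitting time of $K-\eta$. Optional sampling gives

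$$\eta\,\mathbb Q^0(\tau\le T)\le K\,\mathbb Q^0(X_T<K).$$

Hence $\mathbb P(\tau\le T)\to0$ as $\varepsilon\downarrow0$, uniformly in $X$. The process $X_{\cdot\wedge\tau}+\eta$ is long-only and at least $K$. Since $U<0$,

$$\mathbb EU(X_T)\le V^+(x+\eta,0)+|U(K)|\,\mathbb P(\tau\le T).$$

Let $\varepsilon\downarrow0$ and then $\eta\downarrow0$. Continuity of $J^+$ and monotonicity in $\varepsilon$ give (C.4). ∎

### Proof of Corollary 3.2

Put $x=K+c$. Since $U(x)-U(K)=O(c)$ and $\alpha<1$, the denominator is at least $V(x,0)-U(x)=c^{\alpha+o(1)}$. The numerator is nonnegative. By (C.4), its limit as $\varepsilon\downarrow0$ is at most $c^{\alpha^++o(1)}$. Let $c\downarrow0$. ∎

### Proof of Theorem 3.3

Use example (b) with $c=x-K$. The nonnegative random variables dominated by terminal values from $\mathcal X(c)$ form a convex set that is closed in probability (Kramkov and Schachermayer, 1999, Proposition 3.1). This set is bounded in $L^1(\mathbb Q^0)$. As $u$ is bounded, continuous and concave, Komlós' lemma gives an optimizer. Let $C=X-K$ be any optimizer.

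**(i)** Suppose $\mathbb P(C_t=0,\ v_t\le\bar v)>0$ for some $t<T$ and $\bar v$. On this event $C_T=0$. Add capital $\eta$, and on this event invest it in the digital of Lemma B.2. Then $J(c+\eta)-J(c)\ge\mathrm{const}\cdot\eta^{g'}$ for small $\eta$, with a positive constant and $g'<1$. This contradicts concavity. Since zero is absorbing, (i) follows.

**(ii)** Here $\rho<0$. Suppose $C_t>0$ a.s. for some $t\in(0,T)$. Then $C>0$ on $[0,t]$, and we can define the continuous process

$$\Xi_s=\frac{\mathbb E[u'(C_T)C_T\mid\mathcal F_s]}{C_s},\qquad s\le t.$$

The numerator is at most $\bar u$. Also $\Xi_0>0$, because $J(c)>0$.

**Step 1. First-order conditions.** Let $\tau\le t$ be a stopping time up to which $C$, $1/C$ and $B$ are bounded. Take $G=C-c$ or $G=B$. For small $|\eta|$, it is admissible to hold $C+\eta G$ until $\tau$, and $(1+\eta G_\tau/C_\tau)C$ afterwards.

We may differentiate the expected utility at $\eta=0$, since $yu'(y)\le\bar u$. This gives $\mathbb E[\Xi_\tau G_\tau]=0$. As $\mathbb E[\Xi_\tau C_\tau]=c\,\Xi_0$, we obtain

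$$\mathbb E\,\Xi_\tau=\Xi_0,\qquad\mathbb E[\Xi_\tau B_\tau]=0.$$

So $\Xi$ and $\Xi B$ are local martingales. Martingale representation then forces

$$d\Xi=-\lambda\sqrt v\,\Xi\,dW_1+\chi\,dW_2$$

for some $\chi$. Take $\nu,Z,\mathbb Q,B^\perp$ from Step 1 of the proof of Theorem 2.1(i). By Itô's formula, $M=\Xi/Z$ satisfies

$$dM=(\chi/Z+\nu\sqrt v\,M)\,dB^\perp.\tag{C.5}$$

**Step 2. A pathwise bound.** Put $k=\lambda|\Delta|/(2\sigma\rho^2)>0$. Since $\rho<0$ and $\Delta<0$, (C.2) gives $1/Z_T\le Le^{-kA_s}$ for all $s\le T$, with a constant $L$. As $ZC$ is a $\mathbb P$-supermartingale,

$$\mathbb E[u'(C_T)C_T\mid\mathcal F_s]\le u'(0)Le^{-kA_s}Z_sC_s.$$

Therefore

$$0\le M_s\le u'(0)Le^{-kA_s}.\tag{C.6}$$

**Step 3. A change of drift in the traded noise.** Define $\widetilde{\mathbb Q}^N$ by the density $\exp(-NB_t-N^2t/2)$ with respect to $\mathbb Q$. Under this measure, $B^\perp$ is still a Brownian motion. By (C.5) and (C.6), $M$ is a bounded $\widetilde{\mathbb Q}^N$-martingale on $[0,t]$.

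On the other hand, (C.1) gives

$$R_s\ge\frac{\sigma|\rho|N}2\int_0^se^{-\hat\kappa r/2}\,dr+O_s,$$

where $O$ is a Gaussian process whose $\widetilde{\mathbb Q}^N$-law does not depend on $N$. Hence $A_t\to\infty$ in $\widetilde{\mathbb Q}^N$-probability, and

$$\Xi_0=M_0\le u'(0)L\,\mathbb E^{\widetilde{\mathbb Q}^N}e^{-kA_t}\longrightarrow0.$$

This contradicts $\Xi_0>0$. So $\mathbb P(C_t=0)>0$, and absorption at zero proves (ii). ∎
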